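\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T}
\newcommand{\cX}{\mathcal X}
\newcommand{\fg}{\mathfrak g}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{Corrections to Mixed $\beta$ Ensemble Moments,\\ Higher Order Infinitesimal Freeness, and Dyck's Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study joint laws of Gaussian matrices that are specified only by two families of loop equations, which express Gaussian integration by parts and the independence of eigenvalues from eigenvectors. For infinitely many matrices, and under a non-degeneracy condition that always holds for truncated $1/N$ expansions, we show that the solutions over any commutative real algebra correspond exactly to the multiplicative weights on closed surfaces. Consequently, for every $\beta>0$ these equations have a unique solution through order $1/N^2$. It is a sum over ribbon graphs on the sphere, real projective plane, torus, and Klein bottle, and it determines a unique Haar average, to the same order, for matrices with arbitrary spectra. At order $1/N^3$ a solution exists if and only if $\beta=1,2$, or $4$. The obstruction is Dyck's relation between handles and cross-caps.
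\end{abstract}

\section{Introduction}

The Gaussian orthogonal, unitary, and symplectic ensembles (GOE, GUE, and GSE) have eigenvalue densities proportional to
\begin{equation}\label{eq:density}
\prod_{i<j}|\lambda_i-\lambda_j|^\beta\prod_j e^{-\beta N\lambda_j^2/4}
\end{equation}
with $\beta=1,2,4$. The same formula defines the Gaussian $\beta$ ensemble (G$\beta$E) for every $\beta>0$, and much of the theory of a single matrix survives this extension. There is a tridiagonal model \cite{DE}, the moments are weighted counts of ribbon graphs at every order in $1/N$ \cite{LC,CD}, and sums, products, and corners can be defined at the level of eigenvalues \cite{GM}. Free probability, however, concerns arbitrary mixed moments $\frac1N\E\Tr(X_{i_1}\cdots X_{i_n})$. These depend on eigenvectors, about which \eqref{eq:density} says nothing. Edelman \cite{Ed} proposed a calculus of \emph{ghost} matrices for every $\beta$, which need not be sampled in order to be computed with. Gorin and Marcus \cite{GM} describe this approach as conjectural. A related deformation of the Weingarten function, with no underlying matrix integral, was introduced by Coulter and Do \cite{CoD}.

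A second line of work asks which rule should replace freeness when corrections in $1/N$ are kept. At order $1/N$ this is understood in the orthogonal case \cite{Min,CM}, and in the unitary case there is a theory in all genera \cite{BCGLS}. Rahman, Munoz George, and Mingo \cite{RMM} recently described the $1/N$ and $1/N^2$ corrections for the GOE and GUE by three families of non-crossing annular pairings, one each for the real projective plane, the torus, and the Klein bottle. They point out that independent GUEs fail F\'evrier's definition \cite{Fev} of higher order infinitesimal freeness, and they expect its correction to involve the multi-annular data of \cite{CMSS}. They also ask how to understand the gluing of further tori to these three surfaces.

The goal of this paper is to determine all the possible corrected rules for Gaussian families, without choosing a number field. We impose only two properties on the cumulants of traces: each matrix obeys Gaussian integration by parts, and its eigenvalues form a $\beta$ ensemble independent of everything else. We prove that, for an infinite family, these properties force the whole ribbon graph expansion. With $b=2/\beta-1$, a cross-cap receives the weight $p=b/N$ and a handle receives the weight $t=(1+b-b^2)/N^2$. In particular, the value assigned to $\frac1N\E\Tr(X_{i_1}\cdots X_{i_n})$ modulo $N^{-3}$ is
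\begin{equation}\label{eq:second}
n_{\rm S}+\frac{b\,n_{\rm P}}{N}+\frac{(1+b-b^2)\,n_{\rm T}+b^2\,n_{\rm K}}{N^2},
\end{equation}
where $n_{\rm S},n_{\rm P},n_{\rm T},n_{\rm K}$ count the ribbon graphs on the sphere, projective plane, torus, and Klein bottle that pair only equal indices $i_u=i_v$. The last three are the families studied in \cite{RMM}. To this order, the two properties are consistent for every $\beta$.

The situation changes when a torus is glued to a projective plane. By Dyck's theorem \cite{Dy}, the result is also a sphere with three cross-caps, so it has two candidate weights. Their difference is
\begin{equation}\label{eq:dyck}
pt-p^3=\frac{2(\beta-1)(\beta-2)(\beta-4)}{\beta^3N^3}.
\end{equation}
We show that the loop equations force this difference to vanish, although they make no mention of surfaces, and that there is no other obstruction. Thus Dyson's three values of $\beta$ are singled out at order $1/N^3$ and no earlier. No positivity is assumed anywhere.

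Several ingredients have precedents. For $\beta=1,2,4$, the weights above appear in the uniform expansion of Mulase and Waldron \cite{MW}. The role of Dyck's relation is familiar from unoriented topological field theory \cite{TT}, where invariance under homeomorphism is an axiom. Evaluating one diagram in two ways to restrict a dimension is the method of Rost's proof \cite{Ro} of Hurwitz's theorem. The use of loop equations to identify moments of several matrices with counts of maps follows \cite{GMS}. What we add is the classification: uniqueness, consistency for all $\beta$ through order $1/N^2$, and the necessity of Dyck's relation.

In the rest of this introduction we give the definitions and state the main theorems. Section~\ref{s2} proves existence and uniqueness, and Section~\ref{s3} derives Dyck's relation. Section~\ref{s4} recovers the Gaussian and Laguerre $\beta$ ensembles and Dyson Brownian motion, and then passes from Gaussian to arbitrary spectra.

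\subsection{Matrix Moments and Loop Equations}\label{s1.1}

Fix a non-empty set $\cX$ of \emph{letters}, positive real numbers $\theta_1,\ldots,\theta_r$ with sum $\theta$, a commutative unital $\R$-algebra $R$, and parameters $p,d\in R$. We write $[n]=\{1,\ldots,n\}$.

\begin{definition}[Trace polynomials]
Let $\cA$ be the unital associative real algebra freely generated by $\cX$ and by orthogonal idempotents $e_1,\ldots,e_r$ with sum $1$. The \emph{degree} of a word is its number of letters, and $u\mapsto u^*$ is the linear map that reverses words. Let $\cC$ be the quotient of $\cA$ by the span of all $uv-vu$ and $u-u^*$, and write $\tr u$ for the class of $u$. The algebra $\cT$ of \emph{trace polynomials} is the symmetric algebra of $\cC$ with coefficients in $R$, modulo the relations $\tr e_i=\theta_i$.
\end{definition}

The model to keep in mind consists of self-adjoint matrices of size $\theta N$, with $e_i$ a diagonal projection of rank $\theta_iN$ and $\tr=N^{-1}\operatorname{Re}\Tr$. The choice $r=\theta=1$ means that no deterministic matrices are present.

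\begin{definition}[Fields]
A \emph{field} is a family $h=(h_x)_{x\in\cX}$ of self-adjoint elements of $\cA$, finitely many of them non-zero. We write $(x;S)$ for the field whose only component is $h_x=S$. Let $\partial_h$ be the derivation of $\cA$, and of $\cT$, with $\partial_hx=h_x$ and $\partial_he_i=0$. Fields form a Lie algebra under $[h,h']=\partial_hh'-\partial_{h'}h$. We set
\[
q(h)=\sum_x\tr(xh_x),\qquad
\delta(h)=\sum_{(h)}\bigl(\tr u\,\tr v+p\tr(uv^*)\bigr),\qquad
L_h=2d\,\partial_h+\delta(h)-q(h).
\]
Here $\sum_{(h)}$ runs over all letters $x$ and all factorisations $uxv$ of the words of $h_x$, counted with their coefficients. The \emph{basic fields} are
\begin{itemize}
\item[(G)] $(x;S)$, where $S=S^*$ does not contain $x$;
\item[(E)] $(x;x^m)$, where $m\ge0$.
\end{itemize}
\end{definition}

\begin{definition}[Gaussian systems]\label{def:system}
A \emph{distribution} is a sequence of symmetric $\R$-multilinear maps $\varphi_n:\cC^n\to R$, $n\ge1$, with $\varphi_1(e_i)=\theta_i$ and $\varphi_n(e_i,\ldots)=0$ for $n\ge2$. We omit $\tr$ from the arguments. For a field $h$, $n\ge0$, and $a_1,\ldots,a_n\in\cA$, put
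\begin{align*}
\Lambda_h(a_{[n]})={}&\sum_{(h)}\Bigl(d\,\varphi_{n+2}(u,v,a_{[n]})+\sum_{I\sqcup J=[n]}\varphi_{|I|+1}(u,a_I)\varphi_{|J|+1}(v,a_J)+p\,\varphi_{n+1}(uv^*,a_{[n]})\Bigr)\\
&+2\sum_{j=1}^n\varphi_n(a_1,\ldots,\partial_ha_j,\ldots,a_n)-\varphi_{n+1}(q(h),a_{[n]}),
\end{align*}
where $a_I=(a_j)_{j\in I}$. The \emph{loop equation for $h$} says that $\Lambda_h$ vanishes identically. A \emph{Gaussian system} is a distribution that satisfies the loop equation for every basic field.
\end{definition}

One should think of $d^{n-1}\varphi_n$ as the $n$th classical cumulant of traces. Accordingly, define the $R$-linear functional $\E:\cT\to R$ by the sum over set partitions
\[
\E\prod_{j\in[n]}\tr a_j=\sum_{\pi}\prod_{B\in\pi}d^{|B|-1}\varphi_{|B|}(a_B).
\]
Grouping partitions by the blocks that meet the factors created by $L_h$ gives
\begin{equation}\label{eq:momcum}
\E\,L_h\Bigl(\prod_{j\in[n]}\tr a_j\Bigr)=\sum_{I\subseteq[n]}d^{|I|}\Lambda_h(a_I)\,\E\prod_{j\notin I}\tr a_j.
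\end{equation}
Thus the loop equation for $h$ implies
\begin{equation}\label{eq:ibp}
\E\,L_hF=0\qquad\text{for all }F\in\cT,
\end{equation}
and is equivalent to it when $d$ is invertible.

\begin{remark}\label{rmk:meaning}
Take $R=\R$ and
\begin{equation}\label{eq:param}
p=\frac bN,\qquad d=\frac1{\beta N^2},\qquad b=\frac2\beta-1.
\end{equation}
For a field of type (G), equation \eqref{eq:ibp} reads $\E[\tr(xS)F]=2d\,\E[\partial_hF]$. This is integration by parts in the direction $S$ for the weight $\exp(-\beta N\Tr X^2/4)$.

For type (E), suppose that the eigenvalues of $X$ have density \eqref{eq:density} and are independent of its spectral projections and the other matrices, taken together. Then $\partial_h$ acts as $\sum_j\lambda_j^m\partial/\partial\lambda_j$, and integrating by parts in the eigenvalues gives \eqref{eq:ibp}, because
\[
\delta(x;x^m)=\sum_{i+j=m-1}\tr x^i\tr x^j+mp\tr x^{m-1}.
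\]
Hence independent GOEs, GUEs, and GSEs give Gaussian systems. So would ghost matrices with these two properties in any associative algebra with a trace.
\end{remark}

\subsection{Ribbon Graphs and the Ring of Surfaces}\label{s1.2}

Represent a word $e_{i_0}x_1e_{i_1}x_2\cdots x_me_{i_0}$, $m\ge1$, by an $m$-gon with sides labelled by the letters $x_1,\ldots,x_m$ and corners coloured $i_0,\ldots,i_{m-1}$. A \emph{ribbon graph} on such words $a_1,\ldots,a_n$ joins the sides of their polygons in pairs, each by an untwisted or a twisted ribbon. Paired sides must carry the same letter, and each boundary component must meet corners of only one colour. Capping the boundaries of a connected ribbon graph by disks gives a closed surface.

\begin{definition}[Weights]\label{def:weights}
Put $t=2d-p^2$. A connected ribbon graph $\Gamma$ has weight $w(\Gamma)=t^\gamma$ if its surface is orientable of genus $\gamma$, and $w(\Gamma)=p^g$ if its surface is non-orientable of Euler genus $g$. If $v_i(\Gamma)$ is its number of boundaries of colour $i$, the \emph{ribbon graph distribution} is
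\begin{equation}\label{eq:ribbon}
\varphi_n(a_1,\ldots,a_n)=\sum_{\Gamma\text{ connected}}w(\Gamma)\prod_{i=1}^r\theta_i^{v_i(\Gamma)}.
\end{equation}
\end{definition}

By the classification of closed surfaces, their monoid under connected sum has monoid algebra
\[
\cS=\R[\mathsf p,\mathsf t]/(\mathsf{pt}-\mathsf p^3),
\]
where $\mathsf p$ is the projective plane and $\mathsf t$ is the torus. The weight $w$ is therefore multiplicative exactly when $pt=p^3$.

\begin{theorem}[Classification of Gaussian systems]\label{thm:class}
Let $p,d\in R$ and $t=2d-p^2$.
\begin{enumerate}
\item[(a)] If $pt=p^3$, then \eqref{eq:ribbon} is a Gaussian system.
\item[(b)] If $\cX$ is infinite, there is at most one Gaussian system.
\item[(c)] Suppose that $\cX$ is infinite and $\theta^2+p\theta-2d$ is not a zero divisor, or else that $r\ge4$ and $\cX$ is arbitrary. If a Gaussian system exists, then $pt=p^3$.
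\end{enumerate}
\end{theorem}

As in \cite{Fev}, expansions through order $1/N^k$ are recorded in the ring $R_k=\R[\eps]/(\eps^{k+1})$, with $\eps$ standing for $1/N$. A \emph{$\beta$ system of order $k$} is a Gaussian system over $R_k$ with $p=b\eps$ and $d=\eps^2/\beta$. Here $\theta^2+p\theta-2d$ is a unit and $t=(1+b-b^2)\eps^2$. Theorem~\ref{thm:class} and equation \eqref{eq:dyck} therefore give the following.

\begin{theorem}[The threefold way at order $1/N^3$]\label{thm:order}
Let $\beta>0$ and let $\cX$ be infinite. A $\beta$ system of order $k$ exists if and only if $k\le2$ or $\beta\in\{1,2,4\}$. It is then unique and is given by \eqref{eq:ribbon}. The same existence criterion holds for a single letter when $r\ge4$.
\end{theorem}

\begin{example}
Let $\theta=1$ and let $x\ne y$ be letters. Then
\[
\varphi_1(xyxy)=p+t+2p^2=b\eps+(1+b+b^2)\eps^2.
\]
F\'evrier's definition requires this to vanish, so it fails at second order for every $\beta$. Theorem~\ref{thm:order} shows that Definition~\ref{def:system} is a replacement for it in the case of infinite Gaussian families. It determines every mixed moment, and at $\beta=1,2,4$ it returns the classical values at every order.
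\end{example}

\begin{remark}
A $\beta$ system is a consistent collection of expansion coefficients, and we do not claim that it comes from random matrices. Other choices of $R$ cover other regimes. Take $R=\R$, $\theta=1$, and $\cX$ infinite. With \eqref{eq:param} we have $1+p-2d=(1-\frac1N)(1+\frac2{\beta N})$, so at any fixed $N\ge2$ an exact solution exists only for $\beta=1,2,4$. With $d=0$ we have $pt-p^3=-2p^3$. This excludes both the limit $\beta\to\infty$ at fixed $N\ge2$ and the high temperature limit in which $\beta N$ tends to a positive constant.
\end{remark}

\section{Ribbon Graphs and Moments of Gaussian Systems}\label{s2}

We first show that the basic loop equations imply many more. We then prove parts (a) and (b) of Theorem~\ref{thm:class}.

\subsection{Brackets of Loop Equations}

Let $\fg$ be the real Lie algebra generated by the basic fields. It is graded by degree.

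\begin{lemma}[Commutation relation]\label{lem:comm}
For all fields $h,h'$,
\[
q([h,h'])=\partial_hq(h')-\partial_{h'}q(h),\qquad
\delta([h,h'])=\partial_h\delta(h')-\partial_{h'}\delta(h).
\]
Consequently, $[L_h,L_{h'}]=2d\,L_{[h,h']}$.
\end{lemma}

\begin{proof}
We have $\partial_hq(h')=q(\partial_hh')+\sum_x\tr(h_xh'_x)$, and the last sum is symmetric in $h,h'$. This gives the first identity.

In $\delta(\partial_hh')$, the terms whose marked letter comes from $h'$ add up to $\partial_h\delta(h')$. The remaining terms are
\[
\sum_{x,y}\ \sum_{h'_x=uyv}\ \sum_{h_y=u'xv'}\Bigl(\tr(uu')\tr(v'v)+p\tr(uu'v^*v'^*)\Bigr).
\]
Exchanging $h$ and $h'$ fixes the first summand and turns the trace in the second into $\tr(u'uv'^*v^*)$. As $h_y$ is self-adjoint, we may replace $(u',v')$ by $(v'^*,u'^*)$ in the sum, which restores the original trace. These terms therefore cancel in $\delta([h,h'])$. The last assertion follows from $[\partial_h,\partial_{h'}]=\partial_{[h,h']}$.
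\end{proof}

Since $d$ may be nilpotent, we cannot simply divide by it. This is why Definition~\ref{def:system} is stated for the normalised cumulants $\varphi_n$.

\begin{lemma}[Closure]\label{lem:closure}
A Gaussian system satisfies the loop equation, and hence \eqref{eq:ibp}, for every $h\in\fg$.
\end{lemma}

\begin{proof}
Suppose that the loop equations for $h$ and $h'$ hold. Keep the $\varphi_n$ fixed, but replace $d$ by an indeterminate $D$ in the definitions of $\Lambda$, $\E$, and $L$. All values of $\Lambda_h$ and $\Lambda_{h'}$ then lie in the ideal $\mathcal J=(D-d)$ of $R[D]$.

Adjoin $D^{-1}$ and commuting variables $s_1,\ldots,s_n$ with $s_j^2=0$. Put $Y=\sum_js_j\tr a_j$, $Z=\E\,e^{Y/D}$, and $\langle F\rangle=Z^{-1}\E[Fe^{Y/D}]$. Then
\[
\Bigl\langle\prod_i\tr c_i\Bigr\rangle=\sum_\pi\prod_{B\in\pi}D^{|B|-1}\sum_{m\ge0}\frac{\varphi_{|B|+m}(c_B,Y,\ldots,Y)}{m!}
\]
contains no negative power of $D$. Set $\Lambda_h^Y(c_I)=\sum_m\Lambda_h(c_I,Y,\ldots,Y)/m!$, with $m$ copies of $Y$. Equation \eqref{eq:momcum} gives
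\[
Z^{-1}\E\,L_h\Bigl(e^{Y/D}\prod_i\tr c_i\Bigr)=\sum_ID^{|I|}\Lambda_h^Y(c_I)\Bigl\langle\prod_{i\notin I}\tr c_i\Bigr\rangle.
\]
In particular $Z^{-1}\E\,L_he^{Y/D}=\Lambda_h^Y(\emptyset)$, and the same holds for any field in place of $h$.

Now $L_{h'}e^{Y/D}=Fe^{Y/D}$, where $F=2\partial_{h'}Y+\delta(h')-q(h')$ does not involve $D$, and $\langle F\rangle=\Lambda^Y_{h'}(\emptyset)$. Hence, coefficient by coefficient in the $s_j$,
\[
Z^{-1}\E\,L_hL_{h'}e^{Y/D}\equiv\Lambda_h^Y(\emptyset)\,\Lambda_{h'}^Y(\emptyset)\pmod{D\mathcal J}.
\]
Exchange $h$ and $h'$, subtract, and apply Lemma~\ref{lem:comm}. The coefficient of $s_1\cdots s_n$ gives $2D\Lambda_{[h,h']}(a_{[n]})\in D\mathcal J$. Cancelling $D$ and then setting $D=d$ proves the loop equation for $[h,h']$.
\end{proof}

\subsection{Existence and the Order $1/N^2$ Corrections}

The curve $pt=p^3$ is the union of the line $p=0$, which carries the GUE, and the parabola $t=p^2$, which carries the GOE and GSE. An identity that holds on both components holds on the whole curve, and so also on every truncated arc in it through the crossing point. The $\beta$ systems of order two are such arcs.

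\begin{proof}[Proof of Theorem~\ref{thm:class}(a)]
It suffices to treat $R=\cS$, $p=\mathsf p$, $t=\mathsf t$. Every element of $\cS$ has the form $\sum_{g\ge0}\alpha_g\mathsf p^g+\sum_{\gamma\ge1}\alpha'_\gamma\mathsf t^\gamma$. It follows that the two homomorphisms $\cS\to\R[\eps]$ given by
\begin{equation}\label{eq:special}
(\mathsf p,\mathsf t)\mapsto(\eps,\eps^2),\qquad(\mathsf p,\mathsf t)\mapsto(0,\eps^2)
\end{equation}
are jointly injective. After either one, each value of $\Lambda_h$ is a polynomial in $\eps,\theta_1,\ldots,\theta_r$. So we need only show that it vanishes when $\eps=1/N$ and all the $\theta_iN$ are positive integers.
\begin{enumerate}
\item In the first case $p=1/N$ and $d=1/N^2$. Take independent GOE matrices with $\E X_{ij}X_{kl}=(\delta_{il}\delta_{jk}+\delta_{ik}\delta_{jl})/N$. By the Isserlis--Wick theorem, the cumulant of $\tr a_1,\ldots,\tr a_n$ is a sum over connected ribbon graphs. One with $E$ ribbons, $V$ boundaries, and Euler genus $g$ contributes
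\[
N^{V-E-n}\prod_i\theta_i^{v_i}=d^{n-1}N^{-g}\prod_i\theta_i^{v_i}.
\]
The cumulant is thus $d^{n-1}\varphi_n$.
\item In the second case $p=0$ and $d=1/(2N^2)$. For independent GUE matrices, $\tr a=(\Tr a+\Tr a^*)/(2N)$. The cumulant is therefore an average, over the $2^n$ orientations of the polygons, of sums over connected untwisted gluings. Each connected orientable ribbon graph arises from exactly two orientations. It contributes $2^{1-n}N^{2-2n-g}\prod_i\theta_i^{v_i}$, and the cumulant is again $d^{n-1}\varphi_n$.
\end{enumerate}
In both cases the basic loop equations hold by Remark~\ref{rmk:meaning}.
\end{proof}

\subsection{Uniqueness}

In this subsection $\cX$ is infinite. The topological idea is to slide the ends of a ribbon along the boundary until they enclose something self-adjoint, at which point the ribbon can be removed. Sliding changes a word by a commutator, which explains the hypothesis of the next lemma.

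\begin{lemma}[Removing a letter]\label{lem:cut}
Let $A,B\in\cA$ not contain the letter $y$, and suppose that $A$ is a self-adjoint element plus a sum of commutators. Then there is $h\in\fg$, with only a $y$ component, such that
\begin{equation}\label{eq:realised}
q(h)=2\tr(yAyB),\qquad\delta(h)=2\tr A\tr B+2p\tr(A^*B).
\end{equation}
Hence, in any Gaussian system and for any $F\in\cT$ not containing $y$,
\begin{equation}\label{eq:cut}
\E[\tr(yAyB)F]=\E\bigl[\bigl(\tr A\tr B+p\tr(A^*B)\bigr)F\bigr].
\end{equation}
\end{lemma}

\begin{proof}
Call $(A,B)$ \emph{realised} if such an $h$ exists. This property is linear in each of $A$ and $B$. Put $\Theta_{A,B}(y)=AyB+B^*yA^*$, and note that the field $(y;\Theta_{A,B}(y))$ satisfies \eqref{eq:realised}. Below, $S,S',B,C$ do not contain $y$, and $S,S'$ are self-adjoint.
\begin{enumerate}
\item With $S''=SS'+S'S$, we have
\[
(y;\Theta_{S,S'}(y))=\bigl[(y;S),[(y;S'),(y;y^3)]\bigr]-[(y;S''),(y;y^2)]\in\fg.
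\]
If $B^*=-B$, both expressions in \eqref{eq:realised} vanish for the pair $(S,B)$. Thus $(S,B)$ is realised for every $B$.
\item Let $\Theta,\Theta'$ be sums of maps $\Theta_{A,B}$, and let $y'$ be an unused letter. The bracket of two fields of type (G) gives
\[
[(y';\Theta'(y)),(y;\Theta(y'))]=(y;\Theta\Theta'(y))-(y';\Theta'\Theta(y')).
\]
Subtract the same identity for the pair $(\Theta'\Theta,\mathrm{id})$. This shows that $(y;(\Theta\Theta'-\Theta'\Theta)(y))\in\fg$.
\item For $\Theta=\Theta_{S,B}$ and $\Theta'=\Theta_{C,1}$, we find
\[
\Theta\Theta'-\Theta'\Theta=\Theta_{[S,C],B}+\Theta_{S,[C^*,B]}.
\]
By steps 1 and 2, the pair $([S,C],B)$ is realised.
\end{enumerate}
The identity $[uv,w]=[u,vw]+[v,wu]$ shows that the elements $[S,C]$ span all commutators, which proves the first claim. Equation \eqref{eq:cut} is then \eqref{eq:ibp}, since $\partial_hF=0$.
\end{proof}

\begin{lemma}[Reduction of words]\label{lem:span}
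The space $q(\fg)$ contains the trace of every word of positive degree.
\end{lemma}

\begin{proof}
We distinguish words by the multiplicities of their letters.
\begin{enumerate}
\item If $y$ does not occur in $A$, then $2\tr(yA)=q(y;A+A^*)$. So $q(\fg)$ contains the trace of every word in which some letter occurs once.
\item The field $\rho=(y;x)-(x;y)\in\fg$ has $q(\rho)=0$, so $\partial_\rho$ preserves $q(\fg)$ by Lemma~\ref{lem:comm}. Applying it to $\tr(yA)$, with $y$ unused, gives
\[
\tr(xA)\equiv\sum_{A=uxv}\tr(yuyv)\pmod{q(\fg)}.
\]
This trades two copies of $x$ for two copies of a new letter. Repeating it for letters that occur at least three times, and using step 1, we may assume that every letter occurs exactly twice.
\item If no two letters interlace, the two copies of some letter are cyclically adjacent up to idempotents, and Lemma~\ref{lem:cut} applies. Otherwise the trace is $\tr(yAyB)=\tr(yByA)$ with $A=A_1zA_2$ and $B=B_1zB_2$. Lemma~\ref{lem:cut} lets us change $A$, and then $B$, by a commutator. Thus
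\[
\tr(yAyB)\equiv\tr(y\,zA_2A_1\,y\,B_2B_1z)=\tr(zyz\,A_2A_1yB_2B_1)\pmod{q(\fg)}.
\]
The last trace lies in $q(\fg)$ by Lemma~\ref{lem:cut} for the letter $z$, because $y$ is self-adjoint.\qedhere
\end{enumerate}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:class}(b)]
We determine $\varphi_{n+1}(a_0,\ldots,a_n)$, for words $a_j$, by induction on their total degree. It is prescribed if $a_0$ has degree zero. Otherwise, Lemma~\ref{lem:span} gives a homogeneous $h\in\fg$ with $q(h)=\tr a_0$. The loop equation for $h$, which holds by Lemma~\ref{lem:closure}, expresses the required value through values of smaller total degree.
\end{proof}

\section{Order $1/N^3$ Corrections and Dyck's Surface}\label{s3}

We now prove Theorem~\ref{thm:class}(c), whose two cases are Propositions~\ref{prop:many} and~\ref{prop:one}. In each case we compute a single moment in two ways. Throughout this section a Gaussian system is given, and nothing is assumed about its form.

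\subsection{Several Matrices}

\begin{proposition}[Dyck's relation for several matrices]\label{prop:many}
If $\cX$ is infinite, then $(pt-p^3)(\theta^2+p\theta-2d)=0$.
\end{proposition}

\begin{proof}
Take distinct letters $x_1,x_2,v,y,z$, and put $Q=[x_1,x_2]$ and $B=Qv$. Then $Q^*=-Q$ and $\tr Q=0$. By \eqref{eq:cut}, if $z$ occurs nowhere else in a trace, we may replace $zvz$ by $\tr v+pv$ and $zQz$ by $-pQ$ under $\E$. Hence the commutator
\[
A=[z,vzQ]=zvzQ-vzQz
\]
may be replaced by $(\tr v)Q+2p\,vQ$. We evaluate $G=\E\tr(yAyB)$ twice.
\begin{enumerate}
\item Removing $y$ and then $z$ gives
\[
G=p\,\E\tr(AB^*)=p\,\E[\tr v\tr(QB^*)]+2p^2\,\E\tr(vQB^*).
\]
\item Removing $z$, and then removing $y$ from the first of the two resulting terms, gives
\[
G=p\,\E[\tr v\tr(QB^*)]+2p\,\E\tr(yvQyB).
\]
\end{enumerate}
Removing $v$ shows that $\E\tr(vQB^*)=-\E\tr(vQvQ)=p\,\E\tr Q^2$, and also that
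\[
\E\tr(yvQyB)=\E\tr(vyv\,QyQ)=\E[\tr y\tr(yQ^2)]+p\,\E\tr(yQyQ)=(2d-p^2)\,\E\tr Q^2.
\]
In the last step we used \eqref{eq:ibp} for the field $(y;1)$, together with \eqref{eq:cut}. Comparing the two values of $G$ yields $(pt-p^3)\,\E\tr Q^2=0$. Finally, the same rules give
\begin{align*}
\tfrac12\E\tr Q^2&=\E\tr(x_1x_2x_1x_2)-\E\tr(x_1^2x_2^2)\\
&=2d\theta+p\theta(\theta+p)-\theta(\theta+p)^2=-\theta(\theta^2+p\theta-2d).\qedhere
\end{align*}
\end{proof}

\subsection{One Matrix and Four Projections}

We next use only one letter $x$ and the basic fields $e_i$ and $x^m$, writing $h$ for $(x;h)$. Thus Gaussian integration by parts is assumed only along deterministic diagonal matrices.

Put $x_{ij}=e_ixe_j$. The \emph{walk} $(i_0,i_1,\ldots,i_m)$ is the word $x_{i_0i_1}\cdots x_{i_{m-1}i_m}$, viewed as a walk in the complete graph on $[r]$ with loops. The walk $(i)$ is $e_i$. Our moment is the trace of
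\begin{equation}\label{eq:wD}
w_{\rm D}=(1,2,3,4,1,2,4,1,3,4,2,3,1).
\end{equation}
This walk traverses each edge of the complete graph $K_4$ twice. Gluing its $12$-gon embeds $K_4$ in a surface of Euler characteristic $4-6+1=-1$, which is Dyck's surface. Removing the edge $\{1,2\}$ leaves a torus, while removing $\{3,4\}$ leaves a Klein bottle. Our task is to show that both removals follow from the basic equations.

Write $\widehat u=u+u^*$. If $u$ is a linear combination of walks from $i$ to $j\ne i$, then $\partial_{\widehat u}$ sends $x_{ij}$ to $u$, sends $x_{ji}$ to $u^*$, and annihilates the other blocks. If moreover $\widehat u\in\fg$, then \eqref{eq:ibp} with $F=1$ reads
\begin{equation}\label{eq:block}
\E\tr(x_{ji}u)=\sum_{u=u_1x_{ij}u_2}\E[\tr u_1\tr u_2]+p\sum_{u=u_1x_{ji}u_2}\E\tr(u_1u_2^*).
\end{equation}

\begin{lemma}[Sums of walks]\label{lem:walks}
Fix an unordered pair of endpoints, possibly equal, and a non-empty multiset of edges. The sum of all walks with these endpoints and this multiset of edges belongs to $\fg$.
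\end{lemma}

\begin{proof}
Let $\nu_i(u)$ be the number of visits of a walk $u$ to $i$. Since $[e_i,h]=\partial_{e_i}h$, the algebra $\fg$ contains
\[
\Bigl(\prod_i\frac{\partial_{e_i}^{\,m_i}}{m_i!}\Bigr)x^{m+m_1+\cdots+m_r}=\sum_{u\text{ of length }m}\ \prod_i\binom{\nu_i(u)+m_i-1}{m_i}\,u.
\]
These products of binomial coefficients span all polynomials in $\nu$. Hence $\fg$ contains the sum of the walks with any prescribed $\nu$.

For $m=1$, this sum is the field $\sigma_f$ attached to an edge $f=\{i,j\}$, equal to $\widehat{x_{ij}}$ if $i\ne j$ and to $x_{ii}$ if $i=j$. Let $\mu_f$ be the number of traversals of $f$. The operator $[\sigma_f,\,\cdot\,]$ multiplies a sum of walks with edge multiset $\mu$ and endpoints $f_0$ by $\mu_f-\delta_{f,f_0}$. So we may also prescribe all these eigenvalues.

Finally, let $\deg_i f\in\{0,1,2\}$ be the number of ends of $f$ at $i$. Then
\[
2\nu_i=\sum_f(\mu_f-\delta_{f,f_0})\deg_if+2\deg_if_0.
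\]
Thus $\nu$ and the eigenvalues determine $f_0$, and then $\mu$.
\end{proof}

Call a walk $u$ from $i$ to $j\ne i$ \emph{rigid} if no other walk from $i$ to $j$ has the same multiset of edges. By Lemma~\ref{lem:walks}, $\widehat u\in\fg$ for every rigid $u$. Call $u$ \emph{admissible} if it uses no loop, avoids the edge $\{i,j\}$, and has $\widehat u\in\fg$. Admissibility is preserved by reversal.

\begin{lemma}[Admissible walks]\label{lem:adm}
A loopless walk $(s,i,\ldots,j)$ with $i\ne j$ that never returns to $s$ is admissible. So is the walk $(2,4,1,3,4,2,3,1)$.
\end{lemma}

\begin{proof}
Write the first walk as $x_{si}u$ and use induction on its length. If $u$ stays in $\{i,j\}$, the walk is rigid. Otherwise, split $u=u_1u_2$ at a vertex $k\notin\{i,j\}$. Then
\[
\widehat{x_{si}u}=[\,\widehat{x_{si}u_1},\ \widehat{x_{sk}u_2}\,],
\]
and both fields on the right lie in $\fg$ by induction.

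For the second claim, set
\[
u_1=(2,4,1,3),\quad u_2=(2,3,4,2,3,1),\quad u_3=(2,3,4,2,4,1),\quad u_4=(2,1,3,1).
\]
The walks $u_1,u_4$ are rigid, and the first claim applies to the reversals of $u_2,u_3$. Let $V=(2,4,1,3,4,2,3,1)$ and $V'=(2,3,4,2,4,1,3,1)$. Substituting $u_1$ for either copy of $x_{23}$ in $u_2$ gives $[\widehat{u_1},\widehat{u_2}]=\widehat V+\widehat{V'}$. Substituting $u_3$ for $x_{21}$ in $u_4$ gives $[\widehat{u_3},\widehat{u_4}]=\widehat{V'}$. Hence $\widehat V\in\fg$.
\end{proof}

\begin{lemma}[Removing an edge]\label{lem:edge}
Let $U,V$ be admissible walks from $i$ to $j$. Put $z=x_{ij}$, $S=UV^*+VU^*$, and $S'=U^*V+V^*U$. Then
\begin{align}
\E\tr(z^*Uz^*V)&=p\,\E\tr(UV^*),\label{eq:twist}\\
\E\tr(z^*SzS')&=4\,\E\bigl[(\tr UV^*)^2\bigr].\label{eq:sym}
\end{align}
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:walks}, $zz^*$ and $z^*z$ lie in $\fg$. As $U,V$ use no loops, bracketing these fields with $\widehat V$ and then $\widehat U$ gives $S,S'\in\fg$. The walks $x_{ii}z$, $zx_{jj}$, and $x_{ii}zx_{jj}$ are rigid, and $S,S'$ contain no loop and avoid $\{i,j\}$. Bracketing with $S$ and $S'$ therefore shows that $\widehat{Sz}$, $\widehat{zS'}$, and $\widehat{SzS'}$ lie in $\fg$. Equation \eqref{eq:block} for $u=SzS'$ is \eqref{eq:sym}.

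The walk $zz^*z$ is also rigid, and
\[
[\widehat U,[\widehat V,\widehat{zz^*z}]]=\widehat{Uz^*V}+\widehat{Vz^*U}+\widehat{Sz}+\widehat{zS'}.
\]
So \eqref{eq:block} applies to $u=Uz^*V+Vz^*U$, which gives \eqref{eq:twist}.
\end{proof}

\begin{lemma}[Torus and Klein bottle]\label{lem:TK}
Let $i,j,k,l$ be distinct, let $\Pi=\theta_i\theta_j\theta_k\theta_l$, and put
\[
w_{\rm T}=(i,j,k,i,l,j,i,k,j,l,i),\qquad w_{\rm K}=(i,j,k,i,l,j,i,l,j,k,i).
\]
Then $\E\tr w_{\rm T}=t\,\Pi$ and $\E\tr w_{\rm K}=p^2\,\Pi$.
\end{lemma}

\begin{proof}
We evaluate two trees, then $w_{\rm K}$, and then the sum $w_{\rm T}+w_{\rm K}$.
\begin{enumerate}
\item Applying \eqref{eq:block} to the rigid walks $(j,k,i,k,j,l)$, $(k,i,k,j)$, and $(i,k)$ in turn gives
\[
\E\tr(i,k,j,l,j,k,i)=\theta_l\,\E\tr(i,k,j,k,i)=\theta_l\theta_j\,\E\tr(i,k,i)=\Pi.
\]
By Lemma~\ref{lem:walks}, it also applies to $u=(j,i,j,l,j,k)+(j,l,j,i,j,k)$. The two traces on its left side agree by reversal, so
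\[
\E\tr(k,j,i,j,l,j,k)=\theta_k\,\E\tr(i,j,l,j,i)=\Pi.
\]
\item Apply \eqref{eq:twist} with $U=(l,j,i)$ and $V=(l,j,k,i,j,k,i)$, and then with $U=(k,j,i)$ and $V=(k,j,l,j,i)$. All four walks are admissible by Lemma~\ref{lem:adm}. We obtain
\[
\E\tr w_{\rm K}=p\,\E\tr(l,j,i,k,j,i,k,j,l)=p^2\,\E\tr(k,j,i,j,l,j,k)=p^2\Pi.
\]
\item With $U=(i,k,j)$, $V=(i,l,j)$, and $z=x_{ij}$, we have $w_{\rm T}=zU^*Vz^*UV^*$ and $w_{\rm K}=zU^*Vz^*VU^*$. By reversal and \eqref{eq:sym},
\[
\E\tr(w_{\rm T}+w_{\rm K})=\tfrac12\E\tr(z^*SzS')=2\,\E[F^2],\qquad F=\tr UV^*.
\]
Now $F=\tr(x_{li}u)$ for the rigid walk $u=(i,k,j,l)$. Here $q(\widehat u)=2F$ and $\delta(\widehat u)=0$. So \eqref{eq:ibp} and step 1 give $\E[F^2]=d\,\E\tr(uu^*)=d\,\Pi$.
\end{enumerate}
Subtracting, $\E\tr w_{\rm T}=(2d-p^2)\Pi=t\,\Pi$.
\end{proof}

\begin{proposition}[Dyck's relation for one matrix]\label{prop:one}
If $r\ge4$, then $pt=p^3$.
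\end{proposition}

\begin{proof}
Let $\Pi=\theta_1\theta_2\theta_3\theta_4$. We decompose the walk \eqref{eq:wD} in two ways. All the walks $U,V$ below are admissible by Lemma~\ref{lem:adm}, applied to them or to their reversals.
\begin{enumerate}
\item We have $w_{\rm D}=x_{12}Ux_{12}V$ with $U=(2,3,4,1)$ and $V=(2,4,1,3,4,2,3,1)$. Here $UV^*=(2,3,4,1,3,2,4,3,1,4,2)$ is a rotation of $w_{\rm T}$ with $(i,j,k,l)=(3,4,1,2)$. By \eqref{eq:twist} and Lemma~\ref{lem:TK}, $\E\tr w_{\rm D}=pt\,\Pi$.
\item We have $\tr w_{\rm D}=\tr(x_{34}Ux_{34}V)$ with $U=(4,1,2,4,1,3)$ and $V=(4,2,3,1,2,3)$. Here $UV^*=(4,1,2,4,1,3,2,1,3,2,4)$ is a rotation of $w_{\rm K}$ with $(i,j,k,l)=(1,2,4,3)$. Hence $\E\tr w_{\rm D}=p^3\,\Pi$.
\end{enumerate}
As $\Pi$ is a non-zero real number, $pt=p^3$.
\end{proof}

This completes the proofs of Theorems~\ref{thm:class} and~\ref{thm:order}.

\begin{remark}
Proposition~\ref{prop:one} is false for $r=3$. Take $N=r=3$ and $\beta>1$, and give the $3\times3$ complex Hermitian matrices the density proportional to
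\[
|J|^{\beta-2}e^{-3\beta\Tr X^2/4},\qquad J=\operatorname{Im}(X_{12}X_{23}X_{31}).
\]
The diagonal is Gaussian and independent of the other entries. For fixed eigenvectors, $J$ is a homogeneous cubic in the eigenvalues that vanishes when two of them coincide, so it is a multiple of their Vandermonde determinant. The eigenvalues thus have density \eqref{eq:density} and are independent of the eigenvectors. By Remark~\ref{rmk:meaning}, this is a one-letter Gaussian system. Its eigenvector law is the one studied by Dunkl and \.Zyczkowski \cite{DZ}.
\end{remark}

\section{Classical $\beta$ Ensembles and Arbitrary Spectra}\label{s4}

In this section $\cX$ is infinite, and either $k\le2$ or $\beta\in\{1,2,4\}$. We work with the unique $\beta$ system of order $k$.

\subsection{Gaussian and Laguerre Moments}

The Laguerre $\beta$ ensemble with $M=cN$, $c\ge1$, has $N$ positive eigenvalues with density proportional to
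\[
\prod_{i<j}|\lambda_i-\lambda_j|^\beta\prod_j\lambda_j^{\beta(M-N+1)/2-1}e^{-\beta N\lambda_j/2}.
\]
The \emph{normalised cumulants} of an eigenvalue ensemble are the $n$th joint cumulants of its power sums $\frac1N\sum_j\lambda_j^m$, divided by $d^{n-1}$.

\begin{proposition}[Marginals]\label{prop:marg}
The following hold modulo $\eps^{k+1}$, with $\eps=1/N$.
\begin{enumerate}
\item If $\theta=1$, the values of the $\varphi_n$ on powers of one letter are the normalised cumulants of the G$\beta$E.
\item If $r=2$ and $(\theta_1,\theta_2)=(1,c)$, their values on powers of $W=x_{12}x_{21}$ are the normalised cumulants of the Laguerre $\beta$ ensemble.
\item If $\theta=1$ and $S=S^*$ does not contain $y$, the joint moments of $\pi_m=\tr(S+\sqrt\tau\,y)^m$ obey the evolution equations of the power sums of the Dyson Brownian motion
\[
\mathrm d\lambda_i=\sqrt{\frac2{\beta N}}\,\mathrm dB_i+\frac1N\sum_{j\ne i}\frac{\mathrm d\tau}{\lambda_i-\lambda_j}.
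\]
\end{enumerate}
\end{proposition}

\begin{proof}
The equations of type (E) determine the values in part 1 recursively, as polynomials in $p$ and $d$. The G$\beta$E satisfies the same recursion by Remark~\ref{rmk:meaning}.

For part 2, the walk $W^mx_{12}$ is rigid, where $W^0=e_1$. For $h=\widehat{W^mx_{12}}$ we have $\partial_hW=2W^{m+1}$ and
\[
\tfrac12L_h=d\,\partial_h+\sum_{i+j=m}\tr W^i\tr W^j+(c-1+mp)\tr W^m-\tr W^{m+1}.
\]
Integration by parts along $\sum_j\lambda_j^{m+1}\partial/\partial\lambda_j$ in the Laguerre density produces this same operator. The resulting loop equations again determine all values as polynomials in $p$, $d$, and $c$.

For part 3, the field $h=(y;(S+\sqrt\tau\,y)^{m-1})$ is a linear combination of iterated brackets of $(y;S)$ with $(y;y^{m-1})$, so it lies in $\fg$. Since $\mathrm d\pi_m/\mathrm d\tau=m\,q(h)/(2\sqrt\tau)$, equation \eqref{eq:ibp} gives, for any polynomial $F$ in the $\pi_m$,
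\[
\frac{\mathrm d}{\mathrm d\tau}\E F=\E\Bigl[\sum_m\frac m2\Bigl(\sum_{i+j=m-2}\pi_i\pi_j+(m-1)p\,\pi_{m-2}\Bigr)\frac{\partial F}{\partial\pi_m}+d\sum_{l,m}lm\,\pi_{l+m-2}\frac{\partial^2F}{\partial\pi_l\partial\pi_m}\Bigr].
\]
By It\^o's formula, this is the generator of the stated process acting on its power sums.
\end{proof}

In the setting of part 2, the corners of our polygons alternate in colour. Mixed moments of Laguerre matrices built from distinct letters are therefore given by \eqref{eq:second}, restricted to the bipartite ribbon graphs of \cite[Sec.~3]{RMM} and with a factor $c$ for each white boundary.

\subsection{Corrections for Arbitrary Spectra}

We finish by separating the eigenvectors from the eigenvalues. Take $\theta=1$, and let $\cT_0\subset\cT$ be the polynomial algebra over $R_k$ in the power sums $\tr x^m$, where $x\in\cX$ and $m\ge1$.

\begin{definition}[Haar averages]
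A \emph{Haar average} is a $\cT_0$-linear map $\Phi:\cT\to\cT_0$ with $\Phi(1)=1$ that commutes with every $\partial_{(x;x^m)}$ and satisfies $\E\circ\Phi=\E$.
\end{definition}

Thus $\Phi$ integrates out eigenvectors whose law does not depend on the eigenvalues, and inserting G$\beta$E eigenvalues returns the $\beta$ system.

We use the following consequence of the Weingarten calculus \cite{CS}. Let $F$ be a trace polynomial with real coefficients. Replace each letter $x$ by $U_xA_xU_x^*$, where the $A_x$ are real diagonal matrices and the $U_x$ are independent Haar orthogonal, or independent Haar unitary, matrices. For large $N$, the average of $F$ is a polynomial in the $\theta_i$ and the $\tr A_x^m$, whose coefficients are rational in $N$ and regular at infinity. The expansions at infinity have the forms
\[
\sum_{g\ge0}N^{-g}\Phi^{\rm O}_g(F),\qquad\sum_{\gamma\ge0}N^{-2\gamma}\Phi^{\rm U}_{2\gamma}(F),
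\]
and $\Phi_0^{\rm O}=\Phi_0^{\rm U}$ is the rule given by free independence.

\begin{theorem}[The $\beta$ Haar average]\label{thm:haar}
Let $\cX$ be infinite, let $\theta=1$, and let $k\le2$ or $\beta\in\{1,2,4\}$. The $\beta$ system of order $k$ has exactly one Haar average, namely
\begin{equation}\label{eq:haar}
\Phi=\sum_{g\ge0}p^g\,\Phi_g^{\rm O}+\sum_{\gamma\ge1}(t^\gamma-p^{2\gamma})\,\Phi_{2\gamma}^{\rm U}.
\end{equation}
In particular, for every $\beta>0$ the Haar average of order two is
\[
\Phi_0^{\rm O}+\frac bN\,\Phi_1^{\rm O}+\frac1{N^2}\Bigl(b^2\,\Phi_2^{\rm O}+(1-b)(1+2b)\,\Phi_2^{\rm U}\Bigr).
\]
\end{theorem}

\begin{proof}
Formula \eqref{eq:haar} makes sense over $\R[[\mathsf p,\mathsf t]]/(\mathsf{pt}-\mathsf p^3)$, on which the specialisations \eqref{eq:special} are still jointly injective. They send $\Phi$ to the orthogonal and unitary expansions, and $\E$ to the GOE and GUE expectations. The defining identities hold in both cases, because conjugation commutes with taking powers and the two ensembles are invariant. They therefore hold over this ring, and so in its image in $R_k$.

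For uniqueness, let $\Delta=\sum_j\eps^j\Delta_j$ be the difference of two Haar averages, where $\Delta_j$ preserves real coefficients. Suppose that $\Delta\ne0$. Let $j$ be minimal with $\Delta_j\ne0$, and choose a real $F$ with $G=\Delta_j(F)\ne0$. Then $G$ is a polynomial in finitely many $\tr x^l$, say with $l\le L$.

Modulo $\eps$, the functional $\E$ on $\cT_0$ is evaluation at the point $\sigma$ where each $\tr x^l$ equals the semicircular moment $\sigma_l$. Since $\E\circ\Delta=0$, every polynomial in the image of $\Delta_j$ vanishes at $\sigma$. This image is stable under the $\partial_{(x;x^m)}$, so all iterated derivatives of $G$ along these fields vanish at $\sigma$.

Now $\partial_{(x;x^m)}\tr x^l=l\tr x^{l+m-1}$, and the Hankel matrix $(\sigma_{l+m-1})_{1\le l\le L,\,0\le m<L}$ is positive definite. So at $\sigma$ these fields span every direction on which $G$ depends. If $G$ vanishes to order exactly $n$ at $\sigma$, its $n$-fold derivatives along the fields are the values of its $n$th differential on these spanning vectors. They cannot all vanish, which is a contradiction.
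\end{proof}

\begin{example}
Suppose that $\tr x=\tr y=0$ and $\tr x^2=\tr y^2=1$. The orthogonal and unitary averages of $\tr(xyxy)$ are $\frac{N-2}{(N-1)(N+2)}$ and $-\frac1{N^2-1}$. The Haar average of order two is therefore
\[
\Phi(\tr xyxy)=\frac bN-\frac{1+b+b^2}{N^2}.
\]
\end{example}

Composing $\Phi$ with any laws for the individual spectra gives a rule for all mixed moments of independently rotated self-adjoint matrices, valid through order $1/N^2$ for every $\beta$. We do not treat the joint rotation of several non-commuting matrices. By Theorem~\ref{thm:order}, the Gaussian system on which this rule rests has no continuation to order $1/N^3$ unless $\beta=1,2$, or $4$.

\end{document}
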